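# NO EASY DICTIONARIES: SUBSET SELECTION IS HARD OVER EVERY INCOHERENT, OVERCOMPLETE DICTIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical hardness proofs for sparse approximation hide a difficult problem inside the dictionary. They say nothing about a dictionary that has been fixed in advance. This paper shows that the difficult problem can always be hidden in the signal instead. Subset selection, error-constrained approximation and $m$-term approximation are NP-hard, under zero-error randomized reductions, over *every* explicit family of dictionaries with polynomially small coherence and redundancy bounded away from one. No symmetry, randomness or frame bound is assumed of the dictionary, and neither hypothesis can be dropped. For spikes and sines the reduction is deterministic, and it applies at sparsity levels where convex relaxation is known to find all the significant atoms.

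## 1. Introduction

A sparse approximation problem has two ingredients:

1. a dictionary of elementary signals, which is designed once; and
2. an input signal, which changes from one instance to the next.

The standard NP-hardness proofs [Nat95, DMA97] reverse these roles. They keep the signal simple and build a new dictionary for each instance. Tropp's report on convex relaxation [Tro04, §2.5] observes that such proofs leave room for an efficient algorithm tailored to one dictionary. The report ends by asking which conditions on the dictionary and the signal make sparse approximation tractable.

The natural candidates for tractability are the incoherent, overcomplete dictionaries. Their atoms are nearly orthogonal in pairs, and convex relaxation identifies the significant atoms of any sufficiently sparse optimal approximation [Tro04, Theorem A]. Many also have algebraic structure that an algorithm might exploit. One could hope that at least one of them permits us to compute optimal approximations, as an orthonormal basis does.

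We prove that none of them does, unless NP = ZPP. A single reduction accepts an arbitrary dictionary of this kind, along with a graph, and produces a signal whose best approximation determines the maximum cut of the graph.

⋆ ⋆ ⋆ ⋆ ⋆

If the signal carries enormous coefficients on a set $S$ of atoms, every good approximation must span those atoms. The other atoms then act only through their projections onto the orthogonal complement. This projection alters their inner products. We show that a suitable $S$ imprints any prescribed pattern on the real parts of the inner products among $N^{\Omega(1)}$ atoms, where $N$ is the size of the dictionary.

The difficulty is that we know almost nothing about the dictionary. Its Gram matrix may be sparse, dense or badly conditioned, and unwanted atoms cannot be deleted.

Section 2 states the main results, and Section 3 collects the tools. Section 4 shows how to program the inner products. Section 5 completes the reduction, Section 6 treats particular dictionaries, and Section 7 lists open questions. An appendix specifies the model of arithmetic.

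## 2. Sparse Approximation over a Fixed Dictionary

### 2.1. The Dictionary

A *dictionary* is a collection $\{\varphi_a : a\in\Omega\}$ of $N$ unit vectors, called *atoms*, in $\mathbb R^d$ or $\mathbb C^d$. The atoms form the columns of a matrix $\Phi$, whose Gram matrix is $G=\Phi^*\Phi$. The *redundancy* is $N/d$, and the *coherence* is $\mu=\max_{a\ne b}|G_{ab}|$.

A family $\Phi_1,\Phi_2,\dots$ is *explicit* if $\Phi_j$ has at least $j$ atoms and can be written down in time polynomial in $j$.

### 2.2. Three Problems

Let $s$ be a signal, and let $\|c\|_0$ count the nonzero entries of a coefficient vector. The subset selection problem, the error-constrained problem and the $m$-term problem are

$$\min_c\ \|s-\Phi c\|_2^2+\tau^2\|c\|_0, \tag{2.1}$$

$$\min_c\ \|c\|_0\quad\text{subject to}\quad \|s-\Phi c\|_2\le\varepsilon, \tag{2.2}$$

$$\min_c\ \|s-\Phi c\|_2\quad\text{subject to}\quad\|c\|_0\le m. \tag{2.3}$$

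**Theorem A.** *Fix $\alpha>0$ and $\varrho>1$. Consider any explicit family of real or complex dictionaries for which*

- *the coherence satisfies $\mu\le N^{-\alpha}$; and*
- *the redundancy satisfies $N/d\ge\varrho$.*

*Then each of (2.1), (2.2) and (2.3) is NP-hard over this family under zero-error randomized reductions. For each fixed $\alpha'>0$, so is the task of approximating the optimal value of (2.3) within a factor $1+N^{-\alpha'}$.*

The theorem covers every union of two or more orthonormal bases with polynomially small coherence. Examples include spikes and sines [DH01], Kerdock dictionaries [CCKS97] and Alltop's Gabor frames [SH03]. It also covers equiangular tight frames of redundancy at least $\varrho$. The full result, Theorem 5.1, replaces overcompleteness by the weaker condition that $G$ is not too close to the identity in trace norm.

For the best-known example we can say more.

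**Theorem B.** *Fix $\alpha\in(0,1/3]$, and let the dictionary be the union of the standard basis and the Fourier basis of $\mathbb C^d$. The three problems are NP-hard under deterministic reductions, even when*

- *each entry of the signal has $O(\log d)$ bits; and*
- *the optimal solutions use at most $d^{\alpha}$ atoms.*

These instances satisfy the sparsity bound $\frac13\mu^{-1}$ of [Tro04, Theorem A]. Convex relaxation therefore finds every optimal atom whose coefficient exceeds $3\tau$, and it selects no wrong atom. Theorem B shows that finding the remaining atoms is NP-hard.

Both hypotheses of Theorem A are needed.

**Theorem C.** *For each integer $p\ge2$, there are arbitrarily large dictionaries*

- *with $N=2d$ and $\mu=p^{-1/2}$, over which (2.1) takes time $4^p$ times a fixed polynomial in the input length; and*
- *with $N=(1+1/p)d$ and $\mu=1/p$, over which (2.1) takes polynomial time, uniformly in $p$.*

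The first example with $p=N^{o(1)}$ can be solved in time $\exp(N^{o(1)})$. Unless all of NP has subexponential randomized algorithms, polynomial decay is therefore exactly the coherence condition that forces hardness at redundancy two.

### 2.3. A Brief History

Hardness for unrestricted dictionaries is due to Natarajan [Nat95] and to Davis, Mallat and Avellaneda [DMA97]. Later papers proved inapproximability [FKT15], hardness for certain dictionaries of small coherence [Çiv17], and conditional lower bounds in terms of the condition number [LMW26]. There are also fixed families of codes and design matrices on which related problems are hard [BN90, ZWJ14]. In all these works, the proof chooses the matrix.

Exact algorithms are available for certain sparse matrices [DDW20] and for sufficiently short noiseless combinations of spikes and sines [DL14]. We are not aware of a published hardness theorem for spikes and sines.

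Our argument borrows several ideas. Its outline resembles Thomassen's theorem that large girth and minimum degree three force a large complete minor [Tho83]. Auxiliary atoms mediate interactions much as auxiliary spins do in perturbation gadgets [OT08]. Choosing them by the signs of their contributions is analogous to focusing light with a binary mask [AHP+11]. We also use dependent random choice [FS11] and a greedy form of adaptive column sampling [DRVW06].

## 3. Dictionaries, Contraction and Sampling

We write $\|\cdot\|$ for the spectral norm or the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. For a Hermitian matrix $X$, the symbol $X_+$ denotes the positive part, and $X_W$ is the principal submatrix indexed by $W$.

### 3.1. Contraction

Let $P_S$ be the orthogonal projector onto $\operatorname{span}S$, the span of the atoms indexed by $S$. To *contract* $S$ is to replace every atom by $(I-P_S)\varphi_a$. The new Gram matrix $G/S$ satisfies $0\preceq G/S\preceq G$. Contracting two sets in succession is the same as contracting their union.

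Suppose that some unit vectors have Gram matrix $I+E$ with $\|E\|\le\frac12$. Let $D$ be the diagonal indicator matrix of a subset $C$. By the Schur complement formula, contracting $C$ leaves the other vectors with the inner products listed in

$$I+E-EDE+E\,DED\,(I+DED)^{-1}DE. \tag{3.1}$$

A few contractions suffice to remove the large eigenvalues of a Gram matrix.

**Proposition 3.1.** *Let $K$ be an $n\times n$ Gram matrix with trace at most $n$. Let $p\ge\max\{2,\log_2 n\}$ and $1\le r\le n$ be integers. One can efficiently contract at most $r$ indices so that the resulting matrix has norm at most $2pn/r$.*

*Proof.* Contracting an index $l$ with $K_{ll}>0$ gives $K'=K-Ke_le_l^*K/K_{ll}$. Since $0\preceq K'\preceq K$, Jensen's inequality in an eigenbasis of $K'$ yields

$$\operatorname{tr}K'^p\le\operatorname{tr}(K'K^{p-1})=\operatorname{tr}K^p-(K^{p+1})_{ll}/K_{ll}.$$

Put $y=(\operatorname{tr}K^p/n)^{1/(p-1)}$. The best index decreases $\operatorname{tr}K^p$ by at least $\operatorname{tr}K^{p+1}/\operatorname{tr}K$. By Hölder's inequality, this is at least $y^p$. Hence $y'^{\,p-1}\le y^{p-1}(1-y/n)$, which implies $1/y'\ge1/y+1/(pn)$.

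After $r$ steps, either the matrix has vanished or $y\le pn/r$. In the latter case its norm is at most $(ny^{p-1})^{1/p}\le 2pn/r$. □

### 3.2. The Defect

The *defect* of a nonempty set $W\subset\Omega$ is

$$\nu(W)=\frac{\operatorname{tr}(I-G_W)_+}{|W|}=\frac{\operatorname{tr}(G_W-I)_+}{|W|}.$$

The two expressions agree because $G_W-I$ has zero trace. The kernel of $G$ and Geršgorin's theorem give, respectively,

$$\nu(\Omega)\ge1-d/N\qquad\text{and}\qquad |W|\ge\nu(W)/\mu. \tag{3.2}$$

The eigenvalues of $I-G_W$ are at most one. By interlacing, deleting an atom lowers $\operatorname{tr}(I-G_W)_+$ by at most one.

### 3.3. Random Subsets

To *sample at rate* $\delta$ is to keep each index independently with probability $\delta$. We quote one result on random submatrices.

**Proposition 3.2** (Tropp [Tro08, Theorem 1.1]). *Let $E$ be an $n\times n$ Hermitian matrix with zero diagonal, and sample $V$ at rate $\delta$. For $q\ge\max\{2,2\ln n\}$ and an absolute constant $C_0$,*

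$$(\mathbb E\|E_V\|^q)^{1/q}\le C_0\Big(q\max_{a,b}|E_{ab}|+\sqrt{\delta q}\,\max_a\|Ee_a\|+\delta\|E\|\Big).$$

We also need a lower bound on fluctuations.

**Proposition 3.3.** *Let $\xi_l$ be independent Bernoulli variables with mean $\delta\le\frac12$. For complex numbers $x,c_l$ and for $h>0$,*

$$\mathbb E\min\Big\{\big|x+\sum\nolimits_l\xi_lc_l\big|^2,\ h\Big\}\ge\frac{\delta}{96}\min\Big\{\sum\nolimits_l|c_l|^2,\ h\Big\}.$$

*Proof.* Write $\xi_l=\xi_l'(1+\epsilon_l)/2$, where $\xi'_l$ is Bernoulli with mean $2\delta$ and $\epsilon_l$ is an independent random sign. Condition on $\xi'$, and put $w=\sum\xi_l'|c_l|^2$.

The sum equals a constant plus a symmetric variable $Y$ with $\mathbb E|Y|^2=w/4$ and $\mathbb E|Y|^4\le3(w/4)^2$. By the Paley–Zygmund inequality, $|Y|^2\ge w/8$ with probability at least $1/12$. By symmetry, the whole sum has squared modulus at least $w/8$ with probability at least $1/24$. So the conditional expectation is at least

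$$\tfrac1{192}\min\{w,h\}\ge\tfrac1{192}\,w\min\{1,\ h/\textstyle\sum|c_l|^2\}.$$

Now average over $\xi'$. □

Our algorithms repeat a random trial until a checkable condition holds. We often use the following fact to bound the number of trials:

$$X\le K\ \text{ and }\ \mathbb EX\ge2a>0\qquad\Longrightarrow\qquad\Pr\{X\ge a\}\ge a/K. \tag{3.3}$$

The phrase "one can find" means that a zero-error algorithm does so in expected polynomial time.

## 4. Fundamental Lemmata

Fix $\alpha\in(0,1]$, and define the constants

$$j_*=\lceil20/\alpha\rceil,\qquad\eta=\frac{\alpha}{400\cdot5^{j_*}},\qquad\kappa=\frac{\eta^2}{11}.$$

Throughout this section, $N$ is sufficiently large in terms of $\alpha$, and

$$\mu\le N^{-\alpha},\qquad\nu(\Omega)\ge N^{-\kappa}. \tag{4.1}$$

We also put

$$k=2\lfloor N^\kappa/2\rfloor,\qquad\theta=k^{-3},\qquad L=N^{\alpha/20},\qquad M_0=\lfloor N^\alpha\rfloor.$$

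Note that $\mu\le\theta$, that $\mu M_0\le1$, and that $k^{100}\le L$.

### 4.1. The Programming Lemma

For $S\subset\Omega$, define

$$S^+=\{a\in\Omega:\|P_S\varphi_a\|^2>\theta\}\supset S.$$

Set $S^{(0)}=S$ and $S^{(j+1)}=(S^{(j)})^+$. The *closure* of $S$ is $\operatorname{cl}(S)=S^{(k+1)}$. These operations preserve inclusion.

Let $J$ be a real symmetric $k\times k$ matrix with zero diagonal and entries in $[-1,1]$. A *realization of $J$ with strength $t$*, where $0<t\le k^{-4}$, consists of

- a linearly independent set of atoms $S$;
- a set $B=\{b_1,\dots,b_k\}$ of $k$ indices outside $\operatorname{cl}(S)$; and
- unit vectors $v_i$, each a scalar multiple of $(I-P_S)\varphi_{b_i}$, whose Gram matrix $H$ satisfies

$$|\operatorname{Re}H_{ij}-tJ_{ij}|\le t/k^3\quad\text{and}\quad|H_{ij}|^2\le t/k^5\qquad(i\ne j). \tag{4.2}$$

**Lemma 4.1** (Programming). *Under (4.1), one can find a realization of any such $J$ with strength $t=L^{-7}k^{-8}$. If the dictionary is real, so are the vectors $v_i$.*

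The proof has four steps. We isolate a set of atoms that the rest of the dictionary cannot disturb. Inside it, we extract a well-conditioned system with many small correlations. Random contractions then spread these correlations until many atoms share their neighbors. A final, biased contraction writes $J$.

### 4.2. Shielding

Call a set $U$ *safe* if $a\notin\operatorname{cl}(U\setminus\{a\})$ for every $a\in U$. A safe set is linearly independent.

**Lemma 4.2.** *One can find a safe set $U$ with $\nu(U)\ge N^{-3\eta}$.*

*Proof.* We maintain a set $W$, initially $\Omega$. Write $\nu=\nu(W)$ and $\beta=\nu/(24k)$. Call a set $R$ *expanding* if $|R^+\setminus R|>\beta|R|$. Call $S$ *tame* if none of $S^{(0)},\dots,S^{(k)}$ is expanding. A tame set satisfies

$$|\operatorname{cl}(S)\setminus S|\le\big((1+\beta)^{k+1}-1\big)|S|\le3k\beta|S|=\nu|S|/8. \tag{4.3}$$

Suppose that $S$ is not tame. Its first expanding iterate $R$ has $|R|\le2|S|$. Form $W'$ by adjoining $\lceil\beta|R|\rceil$ members of $R^+\setminus R$ to $R$. The $|R|$ largest eigenvalues of $G_{W'}$ have sum at least

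$$\sum\nolimits_{a\in W'}\|P_R\varphi_a\|^2\ge|R|+\theta\beta|R|.$$

Since $|W'|\le 2|R|$, it follows that

$$|W'|\le4|S|\qquad\text{and}\qquad\nu(W')\ge\theta\beta/2\ge\nu k^{-5}. \tag{4.4}$$

A trial samples $U_0\subset W$ at rate $\delta=N^{-\eta}$. Discard the trial if $|U_0|>2\delta|W|$. Otherwise, if $U_0\setminus\{a\}$ fails to be tame for some $a\in U_0$, replace $W$ by the corresponding set $W'$.

Each replacement multiplies $|W|$ by at most $8\delta\le N^{-\eta/2}$. So there are at most $2/\eta$ replacements, and at all times

$$\nu\ge N^{-\kappa-10\kappa/\eta}\ge N^{-\eta}.$$

By (3.2), $|W|\ge N^{\alpha-\eta}$. Chernoff's inequality shows that a trial is discarded with probability at most $\exp(-N^{\alpha-2\eta}/3)$.

Let $\mathcal A_a$ be the event that $U_0\setminus\{a\}$ is tame and has $a$ in its closure. This event is independent of whether $a\in U_0$. Let $Z$ consist of those $a\in U_0$ for which $\mathcal A_a$ occurs. Using (4.3),

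$$\mathbb E|Z|=\frac{\delta}{1-\delta}\sum_{a\in W}\Pr\{a\notin U_0,\ \mathcal A_a\}\le2\delta\cdot\frac\nu8\,\mathbb E|U_0|=\frac{\nu\delta^2|W|}{4}.$$

Let $\Pi$ be the projector onto the positive eigenspace of $I-G_W$. Since $0\preceq\Pi_{U_0}\preceq I$ and $I-G_W$ has zero diagonal,

$$\mathbb E\operatorname{tr}(I-G_{U_0})_+\ge\mathbb E\operatorname{tr}\big[(I-G_{U_0})\Pi_{U_0}\big]=\nu\delta^2|W|.$$

Put $U=U_0\setminus Z$. By the interlacing remark in Section 3.2, $\operatorname{tr}(I-G_U)_+$ has mean at least $\frac34\nu\delta^2|W|$. By (3.3), it is at least $\frac14\nu\delta^2|W|$ with probability at least $\nu\delta^2/4$.

Suppose this happens in a trial that is not discarded and causes no replacement. Then every set $U_0\setminus\{a\}$ with $a\in U_0$ is tame, so $U$ is safe. Moreover, $\nu(U)\ge\nu\delta/8\ge N^{-3\eta}$. Thus each trial succeeds or causes a replacement with inverse-polynomial probability. □

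### 4.3. Diffuse Correlations

Fix the set $U$. A *configuration* is a pair $(S,V)$ of disjoint subsets of $U$ with $V\neq\emptyset$. Its *coupling matrix* $E$ is defined so that $I+E$ is the Gram matrix of the vectors $(I-P_S)\varphi_a$, $a\in V$, after normalization. Safety guarantees that these vectors have squared norms in $[1-\theta,1]$ before normalization.

We measure the mass of the small correlations by

$$\sigma(E,M)=\frac1{|V|}\sum_{a,b\in V}\min\{|E_{ab}|^2,\ 1/M\}.$$

**Lemma 4.3.** *One can find a configuration with $\|E\|\le\frac14$ and $\sigma(E,M_0)\ge N^{-20\eta}$.*

*Proof.* Put $n=|U|$, $\nu=N^{-3\eta}$, $\zeta=\nu^2/16$ and $p=\lceil\log_2N\rceil+1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G_U$, padded with zeros. Set $w(r)=(\lambda_1+\dots+\lambda_r)/n$.

By (3.2), $w(1)\le\mu+1/n\le\zeta/2$, whereas $w(n)=1$. Telescoping over powers of two, we find $r$ such that

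$$w(r)\le\zeta\qquad\text{and}\qquad w(2r)-w(r)\ge\zeta/(2p).$$

Proposition 3.1 supplies $S\subset U$ with $|S|\le r$ for which $K=(G/S)_U$ has norm at most $A=2pn/r$. The matrix $\Delta=G_U-K$ is positive semidefinite. It has rank at most $r$ and trace at most $nw(r)\le\zeta n$.

*The total mass is large.* Let $F=\|K-I\|_F^2$. Since $K\preceq G_U$, we have $\operatorname{tr}(I-K)_+\ge\nu n$, and so $F\ge\nu^2n$. Therefore $\|K\|_F^2\le F+n\le2F/\nu^2$. Weyl's inequality gives

$$\|K\|_F^2\ge\sum_{r<i\le2r}\lambda_i^2\ge\frac1r\Big(\frac{\zeta n}{2p}\Big)^2=\frac{\zeta^2nA}{8p^3}.$$

Hence

$$F\ge\nu^2\zeta^2nA/(16p^3). \tag{4.5}$$

*Half of it lies in small entries.* Let $C_a$ consist of $a$ and the positions of the $M_0$ largest off-diagonal moduli in row $a$ of $K$, or all positions if there are fewer. Then $\|G_{C_a}\|\le2$. For $X=K$ or $X=\Delta$, we have $0\preceq X\preceq G_U$, whence

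$$\sum\nolimits_{b\in C_a}|X_{ab}|^2=\big((X_{C_a})^2\big)_{aa}\le2X_{aa}.$$

Taking $X=\Delta$ and writing $K-I=(G_U-I)-\Delta$, we obtain

$$\sum_a\sum_{b\in C_a}|(K-I)_{ab}|^2\le(2M_0\mu^2+4\zeta)\,n\le F/2.$$

Taking $X=K$ shows that $|K_{ab}|^2\le2/M_0$ when $b\notin C_a$. Consequently,

$$\sum\nolimits_{a\ne b}\min\{|K_{ab}|^2,1/M_0\}\ge F/4. \tag{4.6}$$

*Sampling.* Let $E^0$ be the coupling matrix of $(S,U\setminus S)$. The rows of $K$ indexed by $S$ vanish, and normalization only increases the other entries in modulus. So (4.6) holds for $E^0$. The entries of $E^0$ are at most $(\mu+\theta)/(1-\theta)\le4\theta$ in modulus. Its norm and its squared column norms are at most $2A$.

Sample $V\subset U\setminus S$ at rate $\delta=1/(C_1pA)$, where $C_1$ is a large absolute constant. With $q=10p$, the bound of Proposition 3.2 is at most $\frac18$. Thus $\|E^0_V\|\le\frac14$ except with probability $2^{-q}\le N^{-10}$.

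The random variable

$$\sum\nolimits_{a,b\in V}\min\{|E^0_{ab}|^2,1/M_0\}-\frac{\delta F}{8n}|V|$$

is at most $N^2$ and has mean at least $\delta^2F/8\ge N^{-3}$. So it is positive with probability at least $N^{-5}$. In that event, $V$ is nonempty, and (4.5) gives

$$\sigma(E^0_V,M_0)\ge\frac{\delta F}{8n}\ge\frac{\nu^2\zeta^2}{128\,C_1p^4}\ge N^{-20\eta}.\qquad\square$$

Every later configuration has the form $(S\cup C,V\setminus C)$ for this pair $(S,V)$ and some $C\subset V$. The Schur complements of $I+E$ have spectra in $[\frac34,\frac54]$. By safety, their diagonals lie in $[1-\theta,1]$. Therefore *all later coupling matrices have norm at most* $\frac12$.

### 4.4. Mixing

Given a configuration and a scale $M$, define

$$Q_{ab}=\min\{|E_{ab}|^2,1/M\}.$$

The matrix $Q$ is symmetric, with row sums at most one. Say that $a$ and $b$ are *linked* if $(Q^2)_{ab}\ge1/(LM)$. Linked atoms have many common neighbors. If links are scarce, a random contraction creates correlations at a finer scale.

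**Lemma 4.4.** *Suppose that $\sigma(E,M)\ge\gamma$, where $0<\gamma\le10^{-8}$ and $\gamma^2M\ge4$. Suppose also that every index is linked to fewer than $\gamma^2M/2$ indices. Sample $C\subset V$ at rate $\delta=10^{-4}\gamma^2$. With probability at least $\delta^2$, the coupling matrix $E'$ of $(S\cup C,V\setminus C)$ satisfies $\sigma(E',LM)\ge\gamma^5$.*

*Proof.* Let $n=|V|$. By Cauchy–Schwarz, the entries of $Q^2$ have sum at least $\gamma^2n$. Each entry is at most $1/M$. So the linked pairs contribute at most $\gamma^2n/2$, and the diagonal contributes at most $\gamma^2n/4$. With $h=1/(LM)$, we conclude that

$$\sum\nolimits_{a\ne b}\min\{(Q^2)_{ab},h\}\ge\gamma^2n/4.$$

Write $[x]=\min\{|x|^2,h\}$, and observe that $[x+y]\ge\frac12[x]-|y|^2$.

Because $E$ has zero diagonal, the entry $(E-EDE)_{ab}$ is independent of the event $a,b\notin C$. That event has probability at least $\frac14$. Proposition 3.3 gives

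$$\mathbb E\,[(E-EDE)_{ab}]\ge\tfrac{\delta}{96}\min\{(Q^2)_{ab},h\}.$$

The last term of (3.1) has Frobenius norm at most $\|DED\|_F$, and $\mathbb E\|DED\|_F^2=\delta^2\|E\|_F^2\le\delta^2n$. Normalization only increases moduli, so

$$\mathbb E\sum_{a,b\notin C}[E'_{ab}]\ge\frac12\cdot\frac14\cdot\frac{\delta}{96}\cdot\frac{\gamma^2n}{4}-\delta^2n\ge2\delta^2n.$$

The sum never exceeds $n$. Apply (3.3), and note that $\delta^2\ge\gamma^5$. □

**Corollary 4.5.** *One can find a configuration, a scale $M$ and an index $a$ that is linked to every member of a set $X$ with $|X|\ge L^{18}/4$.*

*Proof.* Start from Lemma 4.3. At stage $j=0,1,\dots$, try to apply Lemma 4.4 with $M=L^jM_0$ and $\gamma=N^{-20\eta5^j}$. The choice of $\eta$ ensures that $\gamma\ge1/L$ for $j\le j_*$.

Stage $j_*$ cannot be reached, since there $\sigma(E,M)\le N/M\le1/M_0<1/L$. So, at some earlier stage, an index has at least $\gamma^2M/2\ge L^{18}/4$ links. □

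### 4.5. Proof of the Programming Lemma

We work in the configuration $(S,V)$ from Corollary 4.5.

*Choosing $B$.* Put $m_l=\sum_{b\in X}Q_{bl}$ and $Z=\sum_lm_l^2$. Then $\sum_lm_l\le|X|$. We also have $\sum_lQ_{al}m_l\ge|X|/(LM)$ and $\sum_lQ_{al}^2\le1/M$. Cauchy–Schwarz yields

$$Z\ge|X|^2/(L^2M).$$

Draw an index $l_0$ with probability $m_{l_0}^2/Z$. Given $l_0$, draw $b_1,\dots,b_k\in X$ independently from the law $\pi(b)=Q_{bl_0}/m_{l_0}$. This law is diffuse on average:

$$\mathbb E\max_b\pi(b)\le\frac{\sum_lm_l}{MZ}\le\frac{L^2}{|X|}\le\rho,\qquad\text{where }\rho=4L^{-16}. \tag{4.7}$$

In particular, the $b_i$ are distinct with probability $1-o(1)$.

For $i\ne j$, the pair $(b_i,b_j)$ equals $(b,b')\in X^2$ with probability $(Q^2)_{bb'}/Z$. Hence $(Q^2)_{b_ib_j}\ge k^{-3}/(L^2M)$, except with probability $k^{-3}$. Since $|E_{bl}E_{lb'}|\ge MQ_{bl}Q_{lb'}$, this bound implies

$$\sum\nolimits_l|E_{b_il}E_{lb_j}|\ge k^{-3}L^{-2}.$$

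Take $u_i=1$ in the real case, and take independent uniform phases $u_i$ in the complex case. Define

$$g_i=u_iEe_{b_i},\qquad z^{ij}_l=\operatorname{Re}\big(\overline{g_i(l)}\,g_j(l)\big),\qquad O_{ij}=\sum\nolimits_l|z_l^{ij}|.$$

A uniform angle $\psi$ satisfies $\Pr\{|\cos\psi|<x\}\le x$. By Markov's inequality, the terms with $|\cos\psi|<2k^{-3}$ carry half the weight of the sum with probability at most $4k^{-3}$. Therefore, with probability $1-O(1/k)$,

$$O_{ij}\ge k^{-6}L^{-2}\qquad\text{for all }i\ne j. \tag{4.8}$$

*Different pairs do not interfere.* Let $i\ne j$. Let $w$ be a real vector with $\|w\|_\infty\le1$ that is a function of the pairs $(b_{i'},u_{i'})$ with $i'\ne j$. Consider the three quantities

$$|E_{b_ib_j}|^2,\qquad\sum\nolimits_l|g_i(l)g_j(l)|^2,\qquad\Big|\sum\nolimits_lw_l\,\overline{g_i(l)}\,g_j(l)\Big|^2. \tag{4.9}$$

Hold all the other random choices fixed. Since $\|E\|\le1$, each quantity has sum at most one over the possible values of $b_j$. By (4.7), each has mean at most $\rho$.

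We use $w\equiv1$, and we use $w=\operatorname{sgn}z^{i'j'}$ for every pair $\{i',j'\}\ne\{i,j\}$. The latter choice is legitimate because (4.9) is symmetric in $i$ and $j$, and one of these indices lies outside $\{i',j'\}$.

There are $O(k^4)$ quantities in all. With probability $1-O(1/k)$, none exceeds $k^5\rho$. Fix a choice with distinct $b_i$ for which these bounds and (4.8) hold.

*Writing $J$.* Set $\delta=L^{-5}$, so that $t=\delta L^{-2}k^{-8}$. Define

$$p_l=\delta-t\sum_{i<j}\frac{J_{ij}}{O_{ij}}\operatorname{sgn}z_l^{ij}.$$

By (4.8), $0\le p_l\le2\delta$. Form $C$ by including each $l\in V\setminus B$ independently with probability $p_l$. Contract $C$, and multiply the vector indexed by $b_i$ by $u_i$. According to (3.1), the resulting inner products are

$$\widetilde H_{ij}=\mathbf 1_{i=j}+\bar u_iu_jE_{b_ib_j}-g_i^*Dg_j+g_i^*DED\,(I+DED)^{-1}Dg_j. \tag{4.10}$$

Let $i\ne j$. The second term is $O(k^3\sqrt\rho)$. For the third,

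$$\mathbb E\operatorname{Re}g_i^*Dg_j=\sum\nolimits_{l\notin B}p_lz^{ij}_l=-tJ_{ij}+O(k^3\sqrt\rho).$$

Indeed, when the sum is extended to all $l$, the summand $\{i,j\}$ in the definition of $p_l$ contributes exactly $-tJ_{ij}$. The third bound from (4.9) controls the other summands and the constant $\delta$. The first bound controls the omitted indices $l\in B$.

By the second bound, $g_i^*Dg_j$ has variance at most $k^5\rho$. So all these entries lie within $k^4\sqrt\rho$ of their means with probability $1-O(1/k)$.

Next, $\mathbb E\|Dg_i\|^2\le2\delta$. Coordinate $l$ of $EDg_i$ is independent of $D_{ll}$, so

$$\mathbb E\|DEDg_i\|^2\le2\delta\,\mathbb E\|EDg_i\|^2\le4\delta^2.$$

With probability $1-O(1/k)$, we have $\|Dg_i\|^2\le k^2\delta$ and $\|DEDg_i\|^2\le k^2\delta^2$ for all $i$. The last term of (4.10) is then at most $2k^2\delta^{3/2}$ in modulus, and every entry of $\widetilde H-I$ is $O(k^2\delta)$.

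Normalization changes the off-diagonal entries by $O(k^4\delta^2)$. Thus, for $i\ne j$,

$$\operatorname{Re}H_{ij}=tJ_{ij}+O(k^4L^{-15/2})\qquad\text{and}\qquad|H_{ij}|^2=O(k^4L^{-10}).$$

Since $t=L^{-7}k^{-8}$ and $k^{100}\le L$, condition (4.2) follows with room to spare.

Finally, $S\cup C$ and $B$ are disjoint subsets of the safe set $U$. So $S\cup C$ is linearly independent, and its closure misses $B$. □

## 5. Subset Selection

### 5.1. Results

**Theorem 5.1** (Universal Hardness). *For each $\alpha\in(0,1]$, there are constants $\kappa>0$ and $N_0$ with the following property. Suppose that we are given*

- *a dictionary with $N\ge N_0$, $\mu\le N^{-\alpha}$ and $\nu(\Omega)\ge N^{-\kappa}$;*
- *a simple graph with at most $N^\kappa/2$ vertices; and*
- *a positive integer $q$, no larger than the number of edges.*

*Then one can find a signal $s$, an integer $m$, a tolerance $\varepsilon\le N^{\kappa/2}$ and a gap $t\ge N^{-\alpha/2}$ such that*

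- *if the graph has a cut with at least $q$ edges, some $c$ satisfies $\|c\|_0\le m$ and $\|s-\Phi c\|_2\le\varepsilon$;*
- *if it does not, every $c$ satisfies $\|s-\Phi c\|_2^2+\|c\|_0\ge\varepsilon^2+m+t$.*

*The signal is real whenever the dictionary is real.*

Theorem A follows quickly. The maximum cut problem for simple graphs is NP-complete [GJS76]. Given a graph, choose a polynomially larger member of the family. Its defect is at least $1-1/\varrho$ by (3.2).

A solution of (2.1) with $\tau=1$ distinguishes the two cases, as does a solution of (2.2) or (2.3). In the second case, the optimal value of (2.3) is at least $(\varepsilon^2+t)^{1/2}>(1+N^{-\alpha})\varepsilon$. We are free to decrease $\alpha$, which gives the assertion about $\alpha'$.

The dictionary depends only on the size of the graph. Consequently, unlimited preprocessing of the dictionary into a data structure of polynomial size does not help, unless NP ⊂ P/poly.

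### 5.2. Proofs

We first compute the objective function after contraction.

**Lemma 5.2.** *Let $k$ be sufficiently large, and assume that $\mu\le\theta=k^{-3}$. Take a realization, with strength $t$, of the adjacency matrix of a graph on $k$ vertices. Identify vertex $i$ with $b_i$, and define*

$$x_i=1-\tfrac t2\deg(i),\qquad s_0=\sum\nolimits_ix_iv_i,\qquad f(T)=|T|+\|(I-P_{S\cup T})s_0\|^2.$$

*If $T\subset B$, then $f(T)=k-t\operatorname{cut}(T)+O(t/k)$. Otherwise, $f(T)\ge k+\frac12$.*

*Proof.* Let $T\subset B$, and put $Y=B\setminus T$. The squared error equals

$$x_Y^*\big(H_{YY}-H_{YT}H_{TT}^{-1}H_{TY}\big)x_Y.$$

By (4.2), $\|H-I\|^2\le t/k^3$, so the subtracted term is $O(t/k^2)$. Since $x$ is real and $t\le k^{-4}$, the other term is

$$|Y|-t\sum_{i\in Y}\deg(i)+t\sum_{i,j\in Y}J_{ij}+O(t/k)=|Y|-t\operatorname{cut}(T)+O(t/k).$$

Now suppose that $T\not\subset B$. We may assume that $|T|\le k$. Then $T$ misses one of the $k+1$ disjoint layers $S^{(j+1)}\setminus S^{(j)}$, where $0\le j\le k$. Put $R=S^{(j)}$ and $W=(T\cup B)\setminus R$.

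The set $W$ contains $B$, has at most $2k$ members, and is disjoint from $R^+$. Hence each entry of $(G/R)_W-I$ has modulus at most $\mu+\theta\le2\theta$. The least eigenvalue of $(G/R)_W$ is therefore at least $1-4k\theta$.

Modulo $\operatorname{span}S$, the signal $s_0$ is a combination of the atoms $\varphi_{b_i}$ with coefficients of modulus at least $x_i$. It follows that

$$\|(I-P_{S\cup T})s_0\|^2\ge\|(I-P_{R\cup T})s_0\|^2\ge(1-4k\theta)\sum_{b_i\notin T}x_i^2\ge|B\setminus T|-\tfrac12.$$

Since $|T|+|B\setminus T|\ge k+1$, the proof is complete. □

*Proof of Theorem 5.1.* Pad the graph with isolated vertices until it has $k/2$ vertices, and take two disjoint copies. The maximum cut doubles. By choosing complementary sides in the two copies, we see that it is attained by a set of exactly $k/2$ vertices.

Realize the new adjacency matrix with Lemma 4.1, and form $s_0$ as in Lemma 5.2. Write $S=\{a_1,\dots,a_r\}$.

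Let $2^{-\ell}$ be a lower bound on every nonzero distance from an atom to a span of atoms. Appendix A shows that $\ell$ may be taken polynomial in the input length. Put $\Gamma=10N2^\ell$, and define

$$s=s_0+\sum_{i=1}^r\Gamma^i\varphi_{a_i},\qquad m=r+\frac k2,\qquad\varepsilon^2=\frac k2-2qt+\frac t2.$$

If the original graph has a cut with at least $q$ edges, use $S$ together with an optimal side of size $k/2$. By Lemma 5.2, these $m$ atoms achieve squared error at most $k/2-2qt+O(t/k)<\varepsilon^2$.

Suppose instead that every cut has fewer than $q$ edges. Let $c$ have support $T$. There are two cases.

If $\operatorname{span}T$ omits an atom of $S$, let $i$ be the largest index with $\varphi_{a_i}\notin\operatorname{span}T$. Then

$$\|s-\Phi c\|\ge2^{-\ell}\Gamma^i-2\Gamma^{i-1}-k\ge N,$$

so the objective exceeds $r+k$.

Otherwise, extend $S$ to a basis of $\operatorname{span}T$ with a set $T'\subset T$. Then $|T|\ge r+|T'|$, and the objective is at least $r+f(T')$.

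In both cases,

$$\|s-\Phi c\|^2+\|c\|_0\ge r+k-(2q-2)t-O(t/k)=\varepsilon^2+m+\tfrac32t-O(t/k).$$

The remaining slack allows us to round $s$ and $\varepsilon$ to rational numbers with polynomially many bits. □

## 6. Particular Dictionaries

### 6.1. Spikes and Sines

For this dictionary, a realization can be written down directly.

*Proof of Theorem B.* Let $J$ be the adjacency matrix of the doubled graph, with $k$ vertices. Take any $d\ge k^{40/\alpha}$ of polynomial size. Let $B$ consist of the spikes at the positions $b_i=i+2ki^2$.

For $i\ne j$, the integer $b_i-b_j$ determines $i-j$ by its residue modulo $2k$, and then it determines $i+j$. These differences have modulus at most $3k^3$. They are therefore nonzero and distinct modulo $d$.

Let $\omega=\exp(2\pi\sqrt{-1}/d)$. If $S$ is a set of sines, then

$$(G/S)_{b_ib_j}=\mathbf 1_{i=j}-\frac1d\sum_{l\in S}\omega^{l(b_i-b_j)}.$$

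Include each frequency $l$ independently with probability

$$p_l=\frac{k^{14}}d\Big(1-\frac1{k^2}\sum_{i\ne j}J_{ij}\,\omega^{-l(b_i-b_j)}\Big)\in[0,1].$$

Put $t=k^{12}/d$. By orthogonality of characters, the off-diagonal entries have means $tJ_{ij}$, and the diagonal entries have mean $1-k^{14}/d$. Each entry has variance at most $k^{14}/d^2$.

Apply the method of conditional expectations to the sum of the squared deviations. It deterministically produces a set $S$ for which every deviation is at most $2k^8/d=2t/k^4$. The diagonal entries show that $r=|S|\le2k^{14}$, and normalization yields (4.2).

Every spike has $\|P_S\varphi\|^2=r/d\le\theta$, and the other sines are orthogonal to $S$. So $\operatorname{cl}(S)=S$, and we have a realization.

Now repeat the proof of Theorem 5.1 with the smaller signal

$$s=s_0+d\sum\nolimits_{l\in S}\varphi_l.$$

It is a combination of $r+k\le d^\alpha$ atoms, so only supports with $|T|\le r+k$ can be optimal. For these supports, the Gram matrix of $S\cup B\cup T$ has least eigenvalue at least $\frac12$ by Geršgorin's theorem. Omitting an atom of $S$ therefore costs at least $(d-k)^2/2>r+k$.

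The rest of the argument is unchanged. All amplitudes are polynomial in $d$, and inverse-polynomial precision suffices. □

### 6.2. Tractable Dictionaries

*Proof of Theorem C.* Problem (2.1) decouples over an orthogonal direct sum of dictionaries. For the first example, take a direct sum of copies of spikes and sines in $\mathbb C^p$, and search each block exhaustively.

For the second, take a direct sum of real regular simplices. Within a block, the signal space is the zero-sum hyperplane of $\mathbb R^{p+1}$, and the atoms are the normalized projections of the coordinate vectors. The squared error of a support $T$ is

$$\min_{\lambda\in\mathbb R}\ \sum\nolimits_{i\notin T}(s_i-\lambda)^2.$$

For fixed $\lambda$, it is optimal to omit exactly the indices with $|s_i-\lambda|\le\tau$. After sorting the entries of $s$, only $O(p^2)$ supports need to be examined. □

## 7. Horizons

Among polynomially incoherent dictionaries with redundancy bounded away from one, no choice of dictionary makes optimal approximation tractable, unless NP = ZPP. A positive theory must restrict the signal or accept a suboptimal answer, as the theory of convex relaxation does.

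Our results have several limitations.

- The gap is inverse-polynomial, and the hard decisions concern atoms whose coefficients lie near the threshold. We prove nothing about constant-factor approximation or about exact representation, where $\varepsilon=0$.
- The general reduction is randomized, and its signals have exponential dynamic range. Theorem B removes both features only for spikes and sines.
- Our exponent $\kappa$ is exponentially small in $1/\alpha$. The simplex example rules out only exponents $\kappa>\alpha$.

It would be interesting to know whether $1-d/N\ge\mu N^{\Omega(1)}$ already forces hardness. Coherent dictionaries, such as wavelet packets, also lie outside the theorem.

## Appendix A. Arithmetic

Atoms are specified, up to positive scaling, by vectors over a cyclotomic field. Field elements are written as dense polynomials with rational coefficients. This convention includes rational and Gaussian rational dictionaries, as well as spikes and sines.

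Gram determinants can be computed exactly in polynomial time. After clearing denominators, a nonzero determinant is an algebraic integer whose conjugates are at most $2^{\mathrm{poly}}$ in modulus. Its field norm is a nonzero integer, so its own modulus is at least $2^{-\mathrm{poly}}$. Squared distances to spans are ratios of Gram determinants. This supplies the number $\ell$ in Section 5, and it permits the exact computation of closures.

Every other test in the construction tolerates exponentially small errors, so polynomially many bits suffice. The algorithm verifies the defining properties of a realization before it returns one. Randomness therefore affects its running time but never its correctness.

## References

[AHP+11] D. Akbulut, T. J. Huisman, E. G. van Putten, W. L. Vos, and A. P. Mosk. Focusing light through random photonic media by binary amplitude modulation. *Opt. Express*, 19, 2011.

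[BN90] J. Bruck and M. Naor. The hardness of decoding linear codes with preprocessing. *IEEE Trans. Inform. Theory*, 36, 1990.

[CCKS97] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 75, 1997.

[Çiv17] A. Çivril. Sparse approximation is provably hard under coherent dictionaries. arXiv:1702.02885, 2017.

[DDW20] A. Del Pia, S. S. Dey, and R. Weismantel. Subset selection in sparse matrices. *SIAM J. Optim.*, 30, 2020.

[DH01] D. L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory*, 47, 2001.

[DL14] P. L. Dragotti and Y. M. Lu. On sparse representation in Fourier and local bases. *IEEE Trans. Inform. Theory*, 60, 2014.

[DMA97] G. Davis, S. Mallat, and M. Avellaneda. Adaptive greedy approximations. *Constr. Approx.*, 13, 1997.

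[DRVW06] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory Comput.*, 2, 2006.

[FKT15] D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *Proc. COLT*, 2015.

[FS11] J. Fox and B. Sudakov. Dependent random choice. *Random Structures Algorithms*, 38, 2011.

[GJS76] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1, 1976.

[LMW26] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[Nat95] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24, 1995.

[OT08] R. Oliveira and B. M. Terhal. The complexity of quantum spin systems on a two-dimensional square lattice. *Quantum Inf. Comput.*, 8, 2008.

[SH03] T. Strohmer and R. W. Heath. Grassmannian frames with applications to coding and communication. *Appl. Comput. Harmon. Anal.*, 14, 2003.

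[Tho83] C. Thomassen. Girth in graphs. *J. Combin. Theory Ser. B*, 35, 1983.

[Tro04] J. A. Tropp. Just relax: Convex programming methods for subset selection and sparse approximation. ICES Report 0404, The Univ. of Texas at Austin, 2004.

[Tro08] J. A. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris*, 346, 2008.

[ZWJ14] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. COLT*, 2014.
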